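# A Welfare Theorem for Shadow Price Learning in Linear Economies, and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

If each agent can learn to optimize, can a market of such agents learn its equilibrium? Does it help if they plan further ahead? We answer these questions for price takers with linear-quadratic problems, using E-stability, the usual local criterion for least squares learning. One formula gives the stability condition at every planning horizon, from one-step shadow price learning to infinite horizon learning. In every efficient competitive economy, meaning one whose linear demand system is symmetric and downward sloping, equilibrium is stable under shadow price learning. No other horizon, and no average of horizons, has this property. Among economies with a production lag and a given nonzero demand slope, stability for every population holds if and only if demand slopes downward and agents are shadow price learners. We also bound the price feedback that infinite horizon learning can always tolerate in stationary efficient economies. The bound is exact for one control, and asymptotically sharp in general as the discount factor tends to one.

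JEL Classifications: C62; D50; D83; D84

Key Words: Learning, Shadow Prices, Planning Horizons, E-stability

## 1 Introduction

A competitive equilibrium requires two things of its participants. They must solve their own dynamic problems, and they must correctly forecast the prices that their joint behavior produces. Evans and McGough (2012) show that the first task can be learned. Their agent estimates the value of an extra unit of tomorrow's state, acts on the estimate, and revises it by least squares. In a quadratic regulator problem, the optimal rule is locally stable under this *shadow price learning* (SP-learning).

In a market the two tasks interact, and one must also decide how far ahead agents plan. Euler equation learners look one period ahead (Honkapohja, Mitra, and Evans, 2013). Infinite horizon learners forecast the entire path of prices and respond optimally (Preston, 2005). Branch, Evans, and McGough (2013) and Woodford (2019) study intermediate cases. The choice can change conclusions about stability (Preston, 2006). Evans and McGough end their paper by asking when these mechanisms agree, and whether the question has any answer outside particular models.

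We give a general answer for linear economies. Stability under any mechanism is governed by a product of two matrices. One describes the economy and is the same for all mechanisms. The other depends only on the agents' horizons and private dynamics. This factorization leads to four results.

First, every efficient competitive equilibrium is E-stable under SP-learning. There may be any number of goods, capital stocks and types of agent, and price feedback may be arbitrarily strong. No agent knows the demand system or another agent's problem.

Second, this welfare theorem characterizes SP-learning. Any positive weight on a longer horizon destabilizes some efficient one-good industry. When production takes time we obtain an equivalence: given a nonzero demand slope, equilibrium is E-stable for every population exactly when the law of demand holds and the horizon is one.

Third, stability at horizon one is essentially all that efficiency implies. Every eventually constant pattern of stability and instability over the longer horizons occurs in some efficient economy.

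Fourth, infinite horizon learning is guaranteed to be stable only when price feedback is weak. The largest safe feedback is asymptotic to $\pi^2/\log(1/(1-\beta))$ as the discount factor $\beta$ tends to one.

Earlier results on learning by optimizing agents in markets concern specific models. Marcet and Sargent (1989) treat a version of the industry of Lucas and Prescott (1971), and the 2018 revision of Evans and McGough embeds SP-learning in a market example. The closest general results concern reduced forms. McCallum (2007) shows that determinacy implies E-stability with one-step forecasts and contemporaneous information. Bullard and Eusepi (2014) show, for purely forward-looking models, that information lags and long horizons can break this implication. We allow endogenous states and do not require agents to observe current aggregate investment, and we obtain stability from the restrictions that optimization places on the reduced form.

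Section 2 presents the factorization and the welfare theorem. Section 3 compares the mechanisms, and Section 4 illustrates their differences in an orchard economy. Section 5 concludes. Proofs are collected in the Appendix, Section 6.

## 2 Learning to optimize in a market

A matrix is *stable* if its eigenvalues have modulus below one, and *positive stable* if they have positive real parts. A prime denotes the transpose and a star the adjoint.

### 2.1 The economy

There are finitely many types, each a unit mass of identical agents. An agent of type $i$ faces the problem

$$
\begin{aligned}
\max\quad & E_0\sum_{t\ge0}\beta^t\Big[p_t'(C_ix_t+D_iu_t)-\tfrac12\big(x_t'R_ix_t+u_t'Q_iu_t+2x_t'W_iu_t\big)\Big]\\
\text{s.t.}\quad & x_{t+1}=A_ix_t+B_iu_t+G_ip_t+\varepsilon_{t+1}.
\end{aligned}\tag{1}
$$

Here $0<\beta<1$, the matrices $R_i$ and $Q_i$ are symmetric, and $\varepsilon_t$ is i.i.d. with mean zero. The vector $p_t$ contains everything the agent takes as given, and we call it prices. Each agent knows the matrices in her own problem. We assume:

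**LQ.** There is a symmetric $P_i$ such that $\hat Q_i=Q_i+\beta B_i'P_iB_i$ is positive definite,

$$P_i=R_i+\beta A_i'P_iA_i-F_i'\hat Q_iF_i,\qquad F_i=\hat Q_i^{-1}(W_i'+\beta B_i'P_iA_i),$$

and $\sqrt\beta\,\bar A_i$ is stable, where $\bar A_i=A_i-B_iF_i$.

The usual concavity, stabilizability and observability conditions imply LQ. The matrix $\bar A_i$ gives the agent's optimal dynamics at fixed prices.

We now stack the types and drop the subscript. Thus $A,B,P,F,\hat Q,\bar A$ are block diagonal, the $C_i$ and the $D_i$ are placed side by side, and the $G_i$ are stacked vertically.

Write the shadow price of the state as $\lambda_t=-Px_t+\mu_t$, and let $q_t$ be the agents' forecast of $\mu_{t+1}$. The first order and envelope conditions become

$$u_t=-Fx_t+\hat Q^{-1}\big[(D'-\beta B'PG)p_t+\beta B'q_t\big],\tag{2}$$

$$\mu_t=\bar C'p_t+aq_t,\qquad a=\beta\bar A',\quad \bar C=C-DF-\beta G'P\bar A.\tag{3}$$

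Let $X_t$ be the aggregate state. It contains $x_t$, and may contain a constant, shocks and other predetermined variables. We allow any linear market clearing conditions and policy rules which, with (2), determine a temporary equilibrium

$$p_t=K_XX_t+K_qq_t,\qquad X_{t+1}=L_XX_t+L_qq_t+\text{noise}.\tag{4}$$

### 2.2 Planning horizons

Agents observe $X_t$ and $p_t$. They regress prices, the next aggregate state, and their own valuations (3) on $X_t$. Their beliefs $\theta=(\Psi,\Omega,H)$ are the coefficients in the forecasting model

$$p_t=\Psi X_t,\qquad X_{t+1}=\Omega X_t,\qquad \mu_t=HX_t.$$

An agent with *horizon* $N$ plans her controls for dates $t,\dots,t+N-1$ at forecasted prices. She values the terminal state at its forecasted shadow price. Backward induction on (3) gives $q_t=Z_NX_t$, where

$$Z_1=H\Omega,\qquad Z_{N+1}=(\bar C'\Psi+aZ_N)\Omega.\tag{5}$$

Horizon one is SP-learning. The limit $Z_\infty$, which exists when $\sqrt\beta\,\Omega$ is stable, is infinite horizon learning.

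A *mechanism* is a probability distribution $(w_N)$ on $\{1,2,\dots,\infty\}$, and an agent who uses it averages the corresponding forecasts. Geometric weights give the analogue of the temporal difference methods of Sutton (1988). Different types may use different mechanisms. We write $q_t=Z(\theta)X_t$ for the resulting forecast.

The map from perceived to actual coefficients is $T=\Theta\circ Z$, where

$$\Theta(Z)=\big(K_X+K_qZ,\;\; L_X+L_qZ,\;\; \bar C'(K_X+K_qZ)+aZ\big).\tag{6}$$

An *equilibrium* is a belief with $\theta=\Theta(H\Omega)$ and $\sqrt\beta\,\Omega$ stable. At an equilibrium $Z_N=H\Omega$ for all $N$, so it is a fixed point of $T$ under every mechanism. Its *roots* are the eigenvalues of $\Omega$. It is *stationary* if its roots, apart from that of the constant, lie inside the unit circle.

An equilibrium is *E-stable* if every eigenvalue of $DT$ has real part below one. It is *E-unstable* if some eigenvalue has real part above one.

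We have fixed the perceived slope of the shadow price in the agent's own state at $-P$. Learning this slope is the problem solved by Evans and McGough (2012), and including it does not affect E-stability. Under SP-learning its T-map is the Riccati map, which involves no other belief and has the stable derivative $dP\mapsto\beta\bar A'(dP)\bar A$. Other mechanisms replace this derivative by an average of its powers.

At an equilibrium, define

$$\mathcal E(z)=I-HL_q-z(a+\bar C'K_q),\qquad \Gamma(z)=\operatorname{diag}_i\Big(\sum_{j\ge0}\gamma_{ij}(za_i)^j\Big),\tag{7}$$

where $\gamma_{ij}$ is the weight that type $i$ places on horizons greater than $j$.

**Theorem 1** *The eigenvalues of $I-DT$ other than one are the eigenvalues other than one of the matrices $\Gamma(z)\mathcal E(z)$, as $z$ ranges over the roots. Hence an equilibrium is E-stable if and only if $\Gamma(z)\mathcal E(z)$ is positive stable at every root.*

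Under SP-learning $\Gamma=I$. A longer horizon multiplies the one-step correction by $\Gamma(z)$. If each type has one state and $z$ is real, this only changes the speed at which each type learns, much as heterogeneous gains do in Honkapohja and Mitra (2006). Otherwise it can also change the direction of the correction.

### 2.3 A welfare theorem

An economy is *competitive* if $G=0$, the aggregate state is $X_t=(x_t,\xi_t)$, and prices lie on the inverse demand system

$$p_t=J\xi_t-Sy_t,\qquad y_t=Cx_t+Du_t.\tag{8}$$

Here $y_t$ is aggregate net supply. The exogenous state follows $\xi_{t+1}=\Phi\xi_t+\text{noise}$, with $\sqrt\beta\,\Phi$ stable. We use three definitions.

- The *law of demand* holds if $b'Sb\ge0$ for all real $b$.
- The economy is *efficient* if, in addition, $S$ is symmetric. Equilibrium then maximizes discounted surplus, as in Lucas and Prescott (1971).
- There is a *production lag* if $D=0$.

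The linearized Ramsey model is one efficient economy. In it, $x$ is household capital, $p$ is the rental rate, and $S$ reflects diminishing returns. The income effects of wage and rental changes cancel to first order.

**Theorem 2** *Consider a competitive economy that is efficient, or that obeys the law of demand and has a production lag. It has exactly one equilibrium, and this equilibrium is E-stable under SP-learning. If its roots lie in the closed unit disc, every eigenvalue of $DT$ has real part at most $\beta^{1/3}$.*

The T-map need not be a contraction. With steep demand it can have arbitrarily large eigenvalues, as in the cobweb model. The proof shows that the Riccati equation of the equilibrium nevertheless keeps their real parts below one. Since $\Phi$ and $J$ are arbitrary, stability survives the addition of irrelevant autoregressive regressors such as sunspots.

Convergence in real time follows by standard methods.

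**Corollary 3** *In Theorem 2, suppose that the shocks are i.i.d. and bounded, the equilibrium is stationary, and $EX_tX_t'$ is nonsingular. Let SP-learners update $\theta$ by recursive least squares, starting near the equilibrium and using a suitable projection facility. Then their beliefs converge to the equilibrium almost surely.*

## 3 Comparing learning mechanisms

### 3.1 When the mechanisms agree

Suppose the range of $A_i$ lies in the range of $B_i$. This covers $A_i=0$ and invertible $B_i$, the two cases in which Evans and McGough obtain a first order Euler equation. The shadow price is then a known linear function of $(x_t,u_t,p_t)$. An *Euler equation learner* forecasts this function one period ahead, using $\Psi$, $\Omega$ and a perceived rule $u_t=-Fx_t+\Upsilon X_t$.

**Proposition 4** *Consider an equilibrium of the economy (1)–(4).*

*(a) Under the range condition, Euler equation learning and SP-learning have the same E-stability condition.*

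*(b) If $\det\mathcal E(z)<0$ at some real root, the equilibrium is E-unstable under all mechanisms.*

*(c) Suppose all roots are real. All assignments of mechanisms to types have the same E-stability condition if $x$ is scalar. The same holds in a competitive economy with a production lag and symmetric $S$, provided each type has one state and $B_i\ne0$.*

Part (c) helps explain why the horizon often appears irrelevant in small models.

### 3.2 When they do not

**Theorem 5** *Fix $\beta$, a nonzero demand matrix $S$, and a mechanism. Suppose that $S$ violates the law of demand or that the mechanism is not SP-learning. Then there is a competitive economy with this $S$, a production lag, and at most two types, all using this mechanism, whose equilibrium is unique, stationary and E-unstable.*

Theorems 2 and 5 give the equivalence announced in the introduction. Fix $S\ne0$ and a mechanism. Equilibrium is E-stable in every competitive economy with this $S$ and a production lag if and only if $S$ obeys the law of demand and the mechanism is SP-learning.

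One might still hope that stability deteriorates monotonically with the horizon. It need not.

**Theorem 6** *Fix $\beta$. Let $\mathcal N\subset\{2,3,\dots,\infty\}$ be a finite set of finite horizons, or the complement in $\{2,3,\dots,\infty\}$ of such a set. There is an efficient economy, with no exogenous state except a constant, whose equilibrium is stationary, E-unstable at every common horizon in $\mathcal N$, and E-stable at every other common horizon.*

The matrices in Theorem 1 converge as $N\to\infty$. Borderline cases aside, these are therefore exactly the patterns that efficient economies can display.

### 3.3 Infinite horizon learning

How strong must price feedback be before fully optimizing learners get into trouble? In an efficient economy, let

$$g(\zeta)=D+\zeta\sqrt\beta\,\bar C(I-\zeta\sqrt\beta\,\bar A)^{-1}B,\qquad \kappa=\max_{|\zeta|=1}\big\|\hat Q^{-1/2}g(\zeta)^*Sg(\zeta)\hat Q^{-1/2}\big\|.\tag{9}$$

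The *feedback* $\kappa$ is the largest ratio, across frequencies, of the price response of supply to that of demand. In the cobweb model it is the familiar ratio of slopes. Put

$$\Lambda=\log\frac{1+\sqrt\beta}{1-\sqrt\beta}.$$

**Theorem 7** *Let all agents use infinite horizon learning.*

*(a) The equilibrium of an efficient economy with roots in the closed unit disc is E-stable if $(\Lambda+\pi)\log(1+\kappa)<\pi^2$. If $u$ is scalar, $\Lambda\log(1+\kappa)<\pi^2$ suffices.*

*(b) If $\Lambda\log(1+\bar\kappa)>\pi^2$, there is an efficient economy with one good, scalar $u$ and $\kappa<\bar\kappa$ whose equilibrium is stationary and E-unstable.*

At $\beta=0.95$, feedback below $2.7$ is always safe, and the exact threshold with one control is about $8.6$. As $\beta\to1$, both bounds on $\kappa$ are asymptotic to $\pi^2/\log(1/(1-\beta))$.

### 3.4 The timing of information

So far agents forecast aggregate investment. Suppose instead that they observe it when they act, so that their forecasts start from the actual value of $E_tX_{t+1}$ and use $\Omega$ only thereafter.

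**Proposition 8** *With this timing, the equilibrium of every efficient economy is E-stable under SP-learning. For every other mechanism there is an efficient one-good economy whose equilibrium is stationary and E-unstable.*

The first statement is close to the result of McCallum (2007). The second shows that the failure of longer horizons does not come from an information lag.

## 4 An orchard economy

Imagine that Crusoe's island has been settled by many competitive fruit growers. Planting $u_t$ trees costs $u_t^2/2$. A tree bears $c_0$ units of fruit in the year after planting, $c_1$ in the next, and so on up to $c_k$. The harvest and its price are

$$y_t=\sum_{j=0}^kc_ju_{t-1-j},\qquad p_t=J\xi_t-sy_t.\tag{10}$$

For $s>0$ this *orchard* is an efficient economy with state $x_t=(u_{t-1},\dots,u_{t-k-1})'$. We write $c(\zeta)=\sum_jc_j\zeta^j$.

Suppose trees mature, peak and decline over nine years, with yields

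$$1,\quad4,\quad8,\quad10,\quad8\tfrac12,\quad5,\quad2,\quad\tfrac12,\quad\tfrac1{16}.$$

These are the coefficients of $c(\zeta)=(1+\zeta+\zeta^2/2)^4$.

**Proposition 9** *With these yields, a constant demand intercept and $\beta>2(\sqrt2-1)\approx0.83$, the equilibrium is stationary and E-unstable under infinite horizon learning for all sufficiently large $s$. It is E-stable under SP-learning for all $s>0$.*

In equilibrium, planting moves in damped waves. Suppose growers overestimate one of these waves. An infinite horizon grower works out the implied gluts and shortages over the life of a tree, and adjusts her planting. With hump-shaped yields, her adjustment is displaced by more than a quarter of a cycle from the one that would offset the error. Part of it therefore confirms the mistaken forecast, and with steep demand the error grows.

An SP-learner projects the stock of trees only one year ahead, and values it using her past experience. Theorem 2 shows that this behavior is locally self-correcting for every yield profile.

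## 5 Conclusion

Agent-level learning mechanisms can be compared without specifying a model. In linear economies, the planning horizon enters the stability condition through one explicit matrix. Efficiency guarantees E-stability when agents look one period ahead and rely on estimated shadow prices, and it guarantees this under no other average of horizons. Instability under long horizon learning is therefore not, by itself, evidence of a distortion or of a badly designed policy.

Our results are local. They assume that agents know their own technologies and use a common least squares gain, and the negative results are statements about E-instability. Whether the welfare theorem holds for nonlinear economies with large shocks is a natural next question.

## 6 Appendix

### 6.1 Proof of Theorem 1

The products $\|a^j\|\,\|\Omega^j\|$ decay geometrically, uniformly near the equilibrium. We may therefore differentiate limits and averages of the $Z_N$ term by term.

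The nonzero eigenvalues of $DT=D\Theta\,DZ$ are those of $DZ\,D\Theta$. Perturb the argument of $\Theta$ by $e$. By (6),

$$d\Psi=K_qe,\qquad d\Omega=L_qe,\qquad dH=(a+\bar C'K_q)e.$$

Let $\mathcal E[e]=e-HL_qe-(a+\bar C'K_q)e\Omega$. Then $e-dZ_1=\mathcal E[e]$. At the equilibrium $\bar C'\Psi+aZ_N=H$, so (5) gives

$$dZ_{N+1}=(\bar C'K_qe+a\,dZ_N)\Omega+HL_qe.$$

Thus $e-dZ_{N+1}=\mathcal E[e]+a(e-dZ_N)\Omega$, and by induction

$$e-dZ_N=\sum_{j<N}a^j\,\mathcal E[e]\,\Omega^j.$$

Average over horizons, type by type. Then $I-DZ\,D\Theta$ has the form $e\mapsto\sum_jU_je\Omega^j$, where $\sum_jz^jU_j=\Gamma(z)\mathcal E(z)$. Its matrix is $\sum_j(\Omega')^j\otimes U_j$. Triangularizing $\Omega'$ makes this block triangular, with a diagonal block $\Gamma(z)\mathcal E(z)$ for each root. ∎

### 6.2 Competitive equilibrium

Set the noise to zero and put $v=u+Fx$. The equations of a competitive economy are

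$$
\begin{gathered}
x_{t+1}=\bar Ax_t+Bv_t,\qquad \hat Qv_t=D'p_t+\beta B'q_t,\\
\mu_t=\bar C'p_t+aq_t,\qquad p_t=J\xi_t-S(\bar Cx_t+Dv_t).
\end{gathered}\tag{11}
$$

Under the law of demand, $\tilde Q=\hat Q+D'SD$ is invertible, so (4) is well defined.

**Lemma 10** *Under the law of demand there is exactly one equilibrium.*

*Proof.* Work in the Hilbert space of sequences with squared norm $\sum_t\beta^t|v_t|^2$. Given $X_0$, supply is $y=\mathbf gv+y^0$, where $\mathbf g$ is a bounded operator and $y^0$ is linear in $x_0$. On a path in this space with $q_t=\mu_{t+1}$, we have $\mu_t=\sum_ja^j\bar C'p_{t+j}$. The second equation of (11) then reads $\hat Qv=\mathbf g^*p$, that is,

$$(\hat Q+\mathbf g^*S\mathbf g)v=\mathbf g^*(J\xi-Sy^0).\tag{12}$$

The operator on the left is coercive, hence invertible. So there is exactly one such path, and it is linear in $X_0$. By uniqueness, its continuation from date one is the path starting from $X_1$. This defines $(\Psi,\Omega,H)$, and $\sqrt\beta\,\Omega$ is stable because every path has finite norm. Conversely, every equilibrium generates such paths. ∎

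For the rest of this subsection, suppose the economy is efficient or $D=0$. Define

$$M=\beta B\tilde Q^{-1}B',\qquad \tilde A=\bar A-B\tilde Q^{-1}D'S\bar C,\qquad \tilde S=\bar C'(S-SD\tilde Q^{-1}D'S)\bar C.$$

Apart from terms in $\xi_t$, (11) reduces to $x_{t+1}=\tilde Ax_t+Mq_t$ and $\mu_t=-\tilde Sx_t+\beta\tilde A'q_t$. The matrix $M$ is symmetric and positive semi-definite.

Under the law of demand, $x'\tilde Sx\ge0$. This is immediate if $D=0$. In the efficient case, $x'\tilde Sx$ is the minimum over $v$ of $v'\hat Qv+y'Sy$, where $y=\bar Cx+Dv$.

At an equilibrium, let $-\Pi$ be the block of $H$ multiplying $x$, and let $\Omega_x$ be the block of $\Omega$ mapping $x$ to $x$. Then

$$\tilde A=(I+M\Pi)\Omega_x,\qquad \Pi=\tilde S+\beta\tilde A'\Pi\Omega_x,\qquad \mathcal E(z)=I+\Pi M-\beta z\tilde A'.\tag{13}$$

The first two equations give

$$\Pi=\tilde S+\beta\Omega_x'\Pi'M\Pi\Omega_x+\beta\Omega_x'\Pi\Omega_x.$$

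Iterating on the last term shows that $\Pi$ is symmetric if $S$ is, and that $x'\Pi x\ge0$ under the law of demand.

In an efficient economy, put

$$\Delta=\tilde Q+\beta B'\Pi B,\qquad f=\Delta^{-1}(D'S\bar C+\beta B'\Pi\bar A).$$

Substituting $\mu=-\Pi x$ into (11) with $\xi=0$ gives $v=-fx$ and $\Pi=\bar C'S\bar C+\beta\bar A'\Pi\bar A-f'\Delta f$. Hence, for all complex $x$ and $v$, with $y=\bar Cx+Dv$,

$$v^*\hat Qv+y^*Sy+\beta(\bar Ax+Bv)^*\Pi(\bar Ax+Bv)-x^*\Pi x=(v+fx)^*\Delta(v+fx).\tag{14}$$

### 6.3 Proofs of Theorem 2 and Corollary 3

Lemma 10 gives existence and uniqueness. Let $z$ be a root, put $r=\sqrt\beta\,|z|<1$, and let $1-\alpha$ be an eigenvalue of $\mathcal E(z)$. By Theorem 1, it suffices to prove that $\operatorname{Re}\alpha\le r^{2/3}$. Suppose instead that $\rho=\operatorname{Re}\alpha>r^{2/3}$.

Put $Y=\Pi'$ and $U=I+MY$. Define two nonnegative Hermitian forms,

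$$\sigma(v)=\operatorname{Re}v^*Yv,\qquad \tau(v)=(Yv)^*M(Yv).$$

For every $v$ we have $\operatorname{Re}(Uv)^*Yv=\sigma(v)+\tau(v)$. If $Uv=0$, then $\tau(v)=0$, so $MYv=0$ and $v=0$. Thus $U$ is invertible, and the same argument applies to $I+M\Pi$. Eliminating $\Omega_x$ from (13) and transposing gives

$$Y=\tilde S'+\beta\tilde A'YU^{-1}\tilde A.\tag{15}$$

Choose $v\ne0$ with $\mathcal E(z)'v=(1-\alpha)v$, and set

$$w=U^{-1}v,\qquad m=MYw,\qquad \chi=\alpha w+m.$$

Then $v=w+m$ and $\beta z\tilde Av=U\chi$. Evaluating the quadratic form of (15) at $v$ and multiplying by $r^2$ yields

$$r^2\sigma(v)\ge\sigma(\chi)+\tau(\chi).\tag{16}$$

By the Cauchy–Schwarz inequality,

$$\rho\,\tau(w)+\sigma(m)=\operatorname{Re}m^*Y\chi=\operatorname{Re}(Yw)^*M(Y\chi)\le\sqrt{\tau(w)\tau(\chi)}.\tag{17}$$

*Case 1: $\tau(w)=0$.* Then $m=0$ and $Uv=v$, so $\alpha v=\beta z\tilde Av=\beta zU^{-1}\tilde Av$. If $D=0$, then $\tilde A=\bar A$. If the economy is efficient, then $U^{-1}\tilde A=\Omega_x$. Both matrices have spectral radius below $\beta^{-1/2}$. So $|\alpha|\le r\le r^{2/3}$, a contradiction.

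*Case 2: $\tau(w)>0$.* Then (17) gives $\tau(\chi)>0$, and (16) gives $\sigma(v)>0$. The left side of (17) is at least $2\sqrt{\rho\,\tau(w)\sigma(m)}$, so $\tau(\chi)\ge4\rho\,\sigma(m)$.

Now $\alpha v=\chi+(\alpha-1)m$. The triangle and Cauchy–Schwarz inequalities, followed by (16), give

$$|\alpha|^2\sigma(v)\le\Big(1+\frac{|\alpha-1|^2}{4\rho}\Big)\big(\sigma(\chi)+4\rho\,\sigma(m)\big)\le\frac{|\alpha+1|^2}{4\rho}\,r^2\sigma(v).$$

Therefore

$$4\rho\le r^2|1+1/\alpha|^2\le4r^2\max(1,\rho^{-2}).$$

This is impossible if $\rho\ge1$. If $\rho<1$ it gives $\rho^3\le r^2$, again a contradiction. ∎

For Corollary 3 we use Corollary 6.8 of Evans and Honkapohja (2001), in the following form. Consider a recursion with gain $1/t$ whose increments, including a remainder of order $t^{-2}$, are smooth in the parameters and polynomial in a state vector. Let the state follow a uniformly stable linear law, with bounded i.i.d. shocks and coefficients smooth in the parameters. If a rest point of the mean differential equation is locally asymptotically stable, the recursion with a suitable projection facility converges to it almost surely from nearby initial conditions.

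Here $(p_t,X_{t+1},\mu_t)$ equals $T(\theta_t)X_t$ plus the innovation to $X_{t+1}$, and is regressed on $X_t$. Stationarity gives the conditions on the state near the equilibrium, with the constant treated as a degenerate shock. Let $\Sigma(\theta)=EX_tX_t'$ under fixed beliefs, and let $\hat\Sigma$ be the sample moment matrix. The mean equation is

$$\dot\theta=(T(\theta)-\theta)\Sigma(\theta)\hat\Sigma^{-1},\qquad \dot{\hat\Sigma}=\Sigma(\theta)-\hat\Sigma.$$

Its Jacobian at the equilibrium is block triangular with diagonal blocks $DT-I$ and $-I$. Theorem 2 makes it asymptotically stable. ∎

### 6.4 Proof of Proposition 4

(a) Write $A=B\Xi$. The first order and envelope conditions give

$$\lambda=C'p-Rx-Wu+\Xi'(Qu+W'x-D'p).$$

An Euler equation learner therefore acts as an SP-learner whose $H$ is a fixed linear function of $(\Upsilon,\Psi)$. The same function takes the actual coefficients of $(u+Fx,p)$ to the actual coefficients of $\mu$. The two mechanisms thus have the same map $Z\circ\Theta$, and so the same nonzero eigenvalues of $DT$.

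(b) For $|\zeta|<1$,

$$\sum_j\gamma_{ij}\zeta^j=\frac{1-\sum_{N<\infty}w_{iN}\zeta^N}{1-\zeta}\ne0.$$

At a real root $z$, the real number $\det\Gamma(\eta z)$ is therefore nonzero for $\eta\in[0,1]$, and it equals one at $\eta=0$. So $\det\Gamma(z)>0$. If $\det\mathcal E(z)<0$, the real matrix $\Gamma(z)\mathcal E(z)$ has a negative eigenvalue.

(c) In both cases $\Gamma(z)$ is diagonal and positive, which settles the scalar case. In the second case $M$ is also diagonal and positive, and $\Pi$ is symmetric. Conjugation by $M^{1/2}$ leaves $\Gamma(z)$ unchanged and turns $\mathcal E(z)$ into the symmetric matrix $I-za+M^{1/2}\Pi M^{1/2}$. By Sylvester's law of inertia, the product is positive stable exactly when this matrix is positive definite. ∎

### 6.5 Proof of Theorem 5

In the orchard (10), $P=0$, the matrix $\bar A=A$ is the downward shift, and $B=e_1$. Thus $M=\beta e_1e_1'$ and $\tilde S=scc'$, where $c$ is the vector of yields. We allow complex $s$ with $\operatorname{Re}s\ge0$. Equation (12) remains uniquely solvable, (13) holds, and $\Pi'=\Pi$.

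Write $\Omega_x=A-e_1f$ with $f=(f_1,\dots,f_{k+1})$. Put $f_0=1$ and $\Delta=1+\beta\Pi_{11}$, and drop the type index from $\gamma_{ij}$.

**Lemma 11** *In the orchard,*

$$\operatorname{tr}\Gamma(z)\mathcal E(z)=k+\Delta\sum_{j=0}^k\gamma_jf_j(\beta z)^j.$$

*Suppose $k\ge1$, $c_0=1$, $c_k\ne0$, and $c(\zeta)$ has no zero in the closed unit disc. As $|s|\to\infty$, we have $f\to(c_1,\dots,c_k,0)$ and $\Delta/(\beta s)\to1$.*

*Proof.* The first equation of (13) gives $\Delta f=\beta e_1'\Pi A$, so $\Delta f_j=\beta\Pi_{1,j+1}$ for $1\le j\le k$. Also

$$\Gamma(z)\mathcal E(z)=\Gamma(z)(I-\beta zA')+\beta\Gamma(z)\Pi e_1e_1'.$$

The first term is triangular with trace $k+1$. The second has trace $\beta\sum_j\gamma_j(\beta z)^j\Pi_{j+1,1}$. This proves the formula.

Let $\mathbf c$ denote convolution with the yields, and let $\tilde y_t$ be the date $t+1$ harvest from the initial trees. With $\xi=0$, equation (12) is

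$$(I+\beta s\,\mathbf c^*\mathbf c)u=-\beta s\,\mathbf c^*\tilde y.$$

The condition on the zeros makes $\mathbf c$ invertible, so $u\to-\mathbf c^{-1}\tilde y$. In particular $u_0\to-\sum_{j\ge1}c_ju_{-j}$, which is the claim about $f$. Finally, the last row of the second equation of (13) gives $\Pi_{k+1,1}=sc_k$. Hence $\Delta f_k=\beta sc_k$, and the claim about $\Delta$ follows. ∎

Suppose first that $S$ violates the law of demand. Choose $b$ with $s=b'Sb<-1/\beta$. Let one type have $x_{t+1}=u_t$, cost $u_t^2/2$ and supply $bx_t$. This is the cobweb model of Bray and Savin (1986). Since $1+\beta s\ne0$, its equilibrium is unique and has $\Omega_x=0$. For every mechanism, $\Gamma=1$ and $\mathcal E=1+\beta s<0$.

Now suppose that the law of demand holds and the mechanism is not SP-learning, so that $\gamma_1>0$. Take $c(\zeta)=(1+\zeta/2)^k$ with $k>4/(\beta\gamma_1)$, and put

$$\phi(z)=\sum_j\gamma_jc_j(\beta z)^j.$$

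Carathéodory's inequality states that if an analytic function has nonnegative real part on the unit disc, then every Taylor coefficient after the constant term has modulus at most twice the real part of that term. Here $\phi(0)=1$, while the coefficient of $z$ is $\beta\gamma_1k/2>2$. So $\operatorname{Re}\phi<0$ on an open subset of the disc.

Choose a nonreal $z$ in this subset with $\operatorname{Im}\phi(z)\ne0$. Let the demand shock be an AR(2) process with roots $z$ and $\bar z$. This choice does not affect $\Pi$.

If $b'Sb>0$ for some $b$, let growers produce the bundle $b$. The economy is an orchard with $s=b'Sb$, and scaling $b$ makes $s$ as large as we wish. By Lemma 11, the trace of $\Gamma(z)\mathcal E(z)$ is $\beta s(\phi(z)+o(1))$. Its real part is eventually negative, and then so is that of some eigenvalue.

Otherwise $S$ is skew-symmetric. Let two types of grower produce bundles $b_1,b_2$ with $b_1'Sb_2$ large. Diagonalizing the matrix $(b_i'Sb_j)$ splits the reduced equations into two orchards, with $s=\pm i\,b_1'Sb_2$. By uniqueness, $\Pi$ splits accordingly. Since $\operatorname{Im}\phi(z)\ne0$, one of the two traces eventually has negative real part.

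In both cases the endogenous roots tend to $0$ and $-1/2$, so the equilibrium is stationary for large $|s|$. It is unique by Lemma 10. ∎

### 6.6 Proof of Theorem 6

If $\mathcal N$ is empty, take a cobweb economy with $s>0$. For the other cases we proceed in three steps.

*Step 1: a family of economies.* Let $A_0$ be stable and $\Omega_0$ nilpotent, both real and of the same size. Let one type have $x_{t+1}=A_0x_t+u_t$, cost $|u_t|^2/2$ and net supply $y_t=(\Omega_0-A_0)x_t-u_t$. Take $S=sI$ and a constant demand intercept.

As $s\to\infty$, we have $M\to0$ and $\tilde A\to\Omega_0$. Along the path $x_{t+1}=\Omega_0x_t$, net supply is zero. Summing (14) along this path with weights $\beta^t$ bounds $\Pi$ independently of $s$. Hence $\Omega_x\to\Omega_0$ and $\mathcal E(z)\to I-\beta z\Omega_0'$.

The endogenous roots tend to zero, and at these roots $\Gamma\mathcal E\to I$ uniformly in the horizon. At the root $z=1$, the limit is

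$$\Big(\sum_{j<N}a^j\Big)(I-\beta\Omega_0'),\qquad a=\beta A_0',\tag{18}$$

again uniformly in $N$. Let $m_N$ be the least real part of an eigenvalue of (18). It is continuous on the compact set $\{1,\dots,\infty\}$. If it never vanishes, its sign determines stability at all horizons once $s$ is large.

*Step 2: one unstable horizon, or an unstable tail.* Identify $\mathbb C^2$ with $\mathbb R^4$, and take

$$a=\begin{pmatrix}\alpha&1\\0&\alpha\end{pmatrix},\qquad \beta\Omega_0'=\begin{pmatrix}0&0\\ \ell&0\end{pmatrix},\qquad \alpha=\epsilon e^{i\varphi},$$

with $\ell$ real and $\epsilon>0$ small. Let $\psi_N=\sum_{j<N}\alpha^j$, and let $\dot\psi_N$ be its derivative in $\alpha$. Up to conjugation, the eigenvalues of (18) solve

$$\nu^2-(2\psi_N-\ell\dot\psi_N)\nu+\psi_N^2=0.$$

Thus $m_1=1$. For $N\ge2$, the pair $(\psi_N,\ell\dot\psi_N)$ tends uniformly to $(1,2)$ as $\epsilon\to0$ and $\ell\to2$. At $(1,2)$ the solutions $\pm i$ are simple, and each has derivative $-1/2$ with respect to the second coordinate. Since $\psi_N-\psi_\infty=-\alpha^N/(1-\alpha)$, it follows that

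$$m_N-m_\infty=N\epsilon^{N-1}\big[\cos((N-1)\varphi)+o(1)\big],\tag{19}$$

uniformly in finite $N\ge2$. At $\epsilon=0$ we have $m_\infty=(2-\ell)/2$ for $\ell$ near $2$. By the intermediate value theorem, we can choose $\ell\to2$ to give $m_\infty$ any prescribed value that tends to zero with $\epsilon$.

Fix an integer $n\ge2$. First take $\varphi=\pi/(2n-3)$. The cosine in (19) is positive for $2\le N<n$ and negative for $N=n$. Prescribe

$$m_\infty=\tfrac12n\epsilon^{n-1}\,|\cos((n-1)\varphi)|.$$

For small $\epsilon$, (19) gives $m_n<0$ and $m_N>0$ for all other $N$.

Next take $\varphi=0$ and prescribe $m_\infty=-2n\epsilon^{n-1}$. For small $\epsilon$ we have $m_N>0$ for $N<n$, and $m_N<0$ for $N\ge n$.

*Step 3: combining economies.* The set $\mathcal N$ is a finite union of single horizons and at most one tail. Take the direct sum of the corresponding matrices $A_0$ and $\Omega_0$, and apply Step 1. ∎

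### 6.7 Proofs of Theorem 7 and Proposition 9

Rescale the controls so that $\hat Q=I$, and define

$$V(\zeta)=\Delta^{1/2}\big[I+\zeta\sqrt\beta\,f(I-\zeta\sqrt\beta\,\bar A)^{-1}B\big].$$

The determinant of the bracket is $\det(I-\zeta\sqrt\beta\,\Omega_x)/\det(I-\zeta\sqrt\beta\,\bar A)$. So $V$ and $V^{-1}$ are analytic on a neighborhood of the closed unit disc.

Put $x=\zeta\sqrt\beta(I-\zeta\sqrt\beta\,\bar A)^{-1}Bv$ in (14). For $|\zeta|=1$ the terms in $\Pi$ cancel, leaving

$$V^*V=I+g^*Sg.\tag{20}$$

This is the discrete time return difference identity; see Kalman (1964) and Hansen and Sargent (2013).

Under infinite horizon learning $\Gamma(z)=(I-za)^{-1}$, so

$$\Gamma(z)\mathcal E(z)=I+\beta(I-za)^{-1}(\Pi B+z\bar C'SD)\tilde Q^{-1}B'.$$

Its eigenvalues other than one are those other than one of

$$I+\beta\tilde Q^{-1}B'(I-za)^{-1}(\Pi B+z\bar C'SD)=\tilde Q^{-1}\big[V(0)'V(\sqrt\beta\,z)\big]'.\tag{21}$$

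**Proof of (a).** The matrix $\tilde Q$ is positive definite. It therefore suffices to show that $\operatorname{Re}v^*V(0)'V(\zeta)v>0$ for $v\ne0$ and $|\zeta|\le\sqrt\beta$. Equivalently, $V(0)v$ and $V(\zeta)v$, regarded as real vectors, must form an acute angle. We use a matrix version of the gain–phase argument of Bode (1945).

Replace $S$ by $\eta S$, for $0\le\eta\le1$. By (12), the resulting $V_\eta$ is smooth in $\eta$, and $V_0=I$. Let $U_\eta=(\partial_\eta V_\eta)V_\eta^{-1}$.

We may assume that $U_\eta(0)$ is symmetric. Indeed, let $K_\eta$ be its skew part, and multiply $V_\eta$ on the left by the orthogonal solution of $\partial_\eta O=-OK_\eta$, $O_0=I$. This removes the skew part and changes neither (20) nor (21).

Differentiating (20) gives $U_\eta+U_\eta^*=(V_\eta^{-1})^*g^*SgV_\eta^{-1}$ on the unit circle. This matrix lies between $0$ and $k_\eta I$, where $k_\eta=\kappa/(1+\eta\kappa)$. Schwarz's integral formula gives

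$$U_\eta(\zeta)-\frac{k_\eta}4I=\frac12\int_0^{2\pi}\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}\Big[(U_\eta+U_\eta^*)(e^{i\omega})-\frac{k_\eta}2I\Big]\frac{d\omega}{2\pi}.\tag{22}$$

The real part of the kernel is positive with mean one. Its imaginary part has mean absolute value

$$\frac2\pi\log\frac{1+|\zeta|}{1-|\zeta|}\le\frac{2\Lambda}\pi.$$

So the norm of (22) is at most $(k_\eta/4)(1+2\Lambda/\pi)$, and at most $k_\eta/4$ when $\zeta=0$.

A real multiple of the identity does not turn a vector. These norms therefore bound the speeds at which the directions of $V_\eta(\zeta)v$ and $V_\eta(0)v$ turn. The two vectors coincide at $\eta=0$, and $\int_0^1k_\eta\,d\eta=\log(1+\kappa)$. Their final angle is at most

$$\frac{(\Lambda+\pi)\log(1+\kappa)}{2\pi},$$

which is below $\pi/2$ under the first condition.

If $u$ is scalar, only the imaginary part of (22) turns the vectors. The bound is then $\Lambda\log(1+\kappa)/(2\pi)$. ∎

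**Proof of (b).** Put $\bar\ell=\log(1+\bar\kappa)$, and choose $\ell<\bar\ell$ with $\pi^2<\ell\Lambda<2\pi^2$. For $\rho<1$, let

$$h(\zeta)=\frac{\bar\ell}4+\frac\ell\pi\arctan(\rho\zeta).$$

In the open unit disc $|\operatorname{Re}\arctan|<\pi/4$. Hence $0<\operatorname{Re}h<\bar\ell/2$ on the unit circle. As $\rho\to1$, the value $\operatorname{Im}h(i\rho\sqrt\beta)$ tends to $\ell\Lambda/(2\pi)$. Fix $\rho$ so that this value lies in $(\pi/2,\pi)$.

Replace $h$ by a Taylor polynomial that preserves these strict inequalities. Then approximate the entire function $e^h$ on $|\zeta|\le\beta^{-1/2}$ by a Taylor polynomial $\hat V$. For a close enough approximation, $\hat V$ has real coefficients, has no zero in that disc, and satisfies

$$\hat V(0)>0,\qquad \operatorname{Re}\hat V(i\rho\sqrt\beta)<0,\qquad 1<|\hat V|^2<1+\bar\kappa\ \text{ on }|\zeta|=1.$$

By the Fejér–Riesz theorem, a positive even trigonometric polynomial is the squared modulus of a real polynomial. So there is a real polynomial $c$ with $|\hat V(\zeta)|^2-1=\beta|c(\sqrt\beta\,\zeta)|^2$ on the unit circle.

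Take the orchard with these yields and $s=1$, interpreting any negative yields as inputs. Its feedback is below $\bar\kappa$. By (20), $V$ and $\hat V$ have the same modulus on the circle. Both are free of zeros in the closed unit disc and positive at the origin, so they are equal.

Since $V(\zeta)=\Delta^{1/2}\det(I-\zeta\sqrt\beta\,\Omega_x)$ has no zero in $|\zeta|\le\beta^{-1/2}$, the matrix $\Omega_x$ is stable. Add a demand shock with roots $\pm i\rho$. At $z=i\rho$, the eigenvalue (21) has negative real part. ∎

**Proof of Proposition 9.** In an orchard, (21) equals $\Delta\det(I-\beta z\Omega_x)$, with $\Delta>0$. Let $\omega=(-1+i)/2$, so that $c(\zeta)=(1-\omega\zeta)^4(1-\bar\omega\zeta)^4$.

By Lemma 11, $\det(I-\zeta\Omega_x)\to c(\zeta)$ as $s\to\infty$. The endogenous roots therefore tend to $\omega$, $\bar\omega$ and $0$, and the equilibrium is stationary for large $s$. At a root $z$ tending to $\omega$,

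$$\det(I-\beta z\Omega_x)\to c(\beta\omega)=(1-\beta/2)^4(1+i\beta/2)^4.$$

This has negative real part when $\beta/2>\tan(\pi/8)=\sqrt2-1$. The claim about SP-learning is Theorem 2. ∎

### 6.8 Proof of Proposition 8

Now $q_t=\mathcal H\,E_tX_{t+1}$, where $\mathcal H$ averages the matrices

$$\mathcal H_1=H,\qquad \mathcal H_{N+1}=\bar C'\Psi+a\mathcal H_N\Omega.$$

Thus $Z$ solves $Z=\mathcal H(L_X+L_qZ)$. This determines $Z$ near the equilibrium, because $\mathcal E(0)=I+\Pi M$ is invertible.

Perturb $\mathcal H$ by $h$. Then $Z$ changes by $e=\mathcal E(0)^{-1}h\Omega$. Pass this change through $\Theta$ and use $HL_qe=e-h\Omega$ to obtain

$$h-d\mathcal H_1=h-(a+\bar C'K_q)e,\qquad h-d\mathcal H_{N+1}=(h-d\mathcal H_1)+a(h-d\mathcal H_N)\Omega.$$

The proof of Theorem 1 now applies with $\mathcal E(z)$ replaced by $\mathcal E(z)\mathcal E(0)^{-1}$. By (13), this matrix equals $I-\beta z\Omega_x'$. It is positive stable at every root, which proves the first claim.

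For the second, take the orchard with $c(\zeta)=(1+\zeta/2)^k$. Then

$$\operatorname{tr}\Gamma(z)(I-\beta z\Omega_x')=k+1+\sum_{j=0}^{k}\gamma_jf_{j+1}(\beta z)^{j+1}.$$

As $s\to\infty$, this tends to a polynomial with constant term $k+1$, whose coefficient on $z^2$ is $\gamma_1\beta^2k(k-1)/8$. If $\gamma_1>0$ and $k$ is large, that coefficient exceeds $2(k+1)$. By Carathéodory's inequality, the polynomial has negative real part at some nonreal $z$ in the unit disc. With a demand shock whose roots are $z$ and $\bar z$, the equilibrium is stationary and E-unstable for large $s$. ∎

## References

BODE, H. W. (1945): *Network Analysis and Feedback Amplifier Design*. Van Nostrand, New York.

BRANCH, W. A., G. W. EVANS, AND B. MCGOUGH (2013): "Finite Horizon Learning," in *Macroeconomics at the Service of Public Policy*, ed. by T. J. Sargent and J. Vilmunen. Oxford University Press, Oxford.

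BRAY, M., AND N. SAVIN (1986): "Rational Expectations Equilibria, Learning, and Model Specification," *Econometrica*, 54, 1129–1160.

BULLARD, J., AND S. EUSEPI (2014): "When Does Determinacy Imply Expectational Stability?," *International Economic Review*, 55, 1–22.

EVANS, G. W., AND S. HONKAPOHJA (2001): *Learning and Expectations in Macroeconomics*. Princeton University Press, Princeton.

EVANS, G. W., AND B. MCGOUGH (2012): "Learning to Optimize," working paper, January 2012; revised April 2018.

HANSEN, L. P., AND T. J. SARGENT (2013): *Recursive Models of Dynamic Linear Economies*. Princeton University Press, Princeton.

HONKAPOHJA, S., AND K. MITRA (2006): "Learning Stability in Economies with Heterogeneous Agents," *Review of Economic Dynamics*, 9, 284–309.

HONKAPOHJA, S., K. MITRA, AND G. W. EVANS (2013): "Notes on Agents' Behavioural Rules under Adaptive Learning and Studies of Monetary Policy," in *Macroeconomics at the Service of Public Policy*, ed. by T. J. Sargent and J. Vilmunen. Oxford University Press, Oxford.

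KALMAN, R. E. (1964): "When Is a Linear Control System Optimal?," *Journal of Basic Engineering*, 86, 51–60.

LUCAS, R. E., JR., AND E. C. PRESCOTT (1971): "Investment under Uncertainty," *Econometrica*, 39, 659–681.

MARCET, A., AND T. J. SARGENT (1989): "Convergence of Least Squares Learning Mechanisms in Self-Referential Linear Stochastic Models," *Journal of Economic Theory*, 48, 337–368.

MCCALLUM, B. T. (2007): "E-stability vis-a-vis Determinacy Results for a Broad Class of Linear Rational Expectations Models," *Journal of Economic Dynamics and Control*, 31, 1376–1391.

PRESTON, B. (2005): "Learning about Monetary Policy Rules when Long-Horizon Expectations Matter," *International Journal of Central Banking*, 1(2), 81–126.

——— (2006): "Adaptive Learning, Forecast-Based Instrument Rules and Monetary Policy," *Journal of Monetary Economics*, 53, 507–535.

SUTTON, R. S. (1988): "Learning to Predict by the Methods of Temporal Differences," *Machine Learning*, 3, 9–44.

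WOODFORD, M. (2019): "Monetary Policy Analysis When Planning Horizons Are Finite," *NBER Macroeconomics Annual*, 33, 1–50.
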